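# Exact asymptotics of the Le Cam distance between regression on a grid and its continuous Gaussian approximation, for Hölder smoothness at most two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare regression with Gaussian errors of known variance on the midpoint grid of $[0,1]^d$ with the observation of a Brownian sheet plus drift. For non-periodic Hölder balls with $1<\alpha\le2$ and $\alpha\ge d/2$, both Le Cam deficiencies are determined up to a factor $1+o(1)$. Each is asymptotic to $2\Phi(\rho Mn^{1/2-\alpha/d}/2\sigma)-1$, where $\rho$ is the value of a noise-free recovery problem. The constant for the Le Cam distance is evaluated when $d=1$, and is located to within 11 per cent when $d=\alpha=2$. For Lipschitz functions on the square, where equivalence fails, the limiting distance is found explicitly.

*Keywords:* nonparametric regression, asymptotic equivalence of experiments, exact constants, optimal recovery

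## 1 Introduction

This paper determines how much information separates a nonparametric regression on a grid from the continuous Gaussian model that is used in its place. Let $n=m^d$ and $h=1/m$. Divide $[0,1]^d$ into $n$ cubes of side $h$, and call their centres $x_k$ the nodes. The regression experiment $\bar{\mathcal Q}_n$ observes
$$Y_k=g(x_k)+\sigma\xi_k,\qquad k=1,\dots,n,$$
where $\sigma$ is known and the $\xi_k$ are independent standard normals. The continuous experiment $\mathcal Q_n$ observes
$$dY(x)=g(x)\,dx+\frac{\sigma}{\sqrt n}\,dW(x),$$
where $W$ is a Brownian sheet.

For $1<\alpha\le 2$ put $\beta=\alpha-1$ and
$$[g]=\sup_{x\ne y}\frac{|g'(x)-g'(y)|}{|x-y|^{\beta}},$$
with $g'$ the gradient and $|\cdot|$ the Euclidean norm. The parameter set $\mathcal L(\alpha,M)$ consists of the functions on the cube with $|g|\le M$, $|g'|\le M$ and $[g]\le M$.

Brown and Low (1996) proved asymptotic equivalence in one dimension for smoothness above $1/2$, and Brown and Zhang (1998) showed that equivalence fails at the critical smoothness. For $d=2$, Carter (2006, Theorem 1) constructed a randomization of the regression data that reproduces $\mathcal Q_n$ on $\mathcal L(\alpha,M)$ with total-variation error at most
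$$\frac{6M}{\sigma\sqrt{2\pi}}\left(n^{(1-\alpha)/2}+n^{-1/4}\right).\tag{1}$$
The second term comes from the edges of the square. His randomization does incur it, already for $g(x)=Mx_1$.

Extending Rohde (2004), Reiß (2008, Theorem 2.8) obtained the upper bound $O(n^{1/2-s/d})$ for periodic Sobolev balls of order $s>d/2$. His Theorem 3.2, which we do not use, states the same order without periodicity. More recent equivalence theorems cover spheres (Kroll, 2025) and additive models (Jirak et al., 2026). For density estimation, Ray and Schmidt-Hieber (2018) found upper and lower bounds of the same order. These results do not identify the leading constant of a deficiency, so they leave open which randomizations are asymptotically best. We answer both questions for Carter's class.

The constant comes from an optimal recovery problem, as do the sup-norm minimax constants of Korostelev (1993) and Donoho (1994). Here the recovery is in mean square, and the method is not allowed to amplify noise.

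### 1.1 Le Cam's deficiency distance

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For two experiments with a common parameter set,
$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_\theta\|P_\theta K-Q_\theta\|,$$
where $K$ runs over all Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

Let $Dg$ be the vector of values of $g$ at the nodes, with the norm $\|y\|^2=h^d\sum y_k^2$. Functions carry the $L_2$ norm. Let $N(u,\varepsilon^2)$ be the law of a Hilbert space element $u$ observed in white noise of level $\varepsilon$. With $\varepsilon=\sigma/\sqrt n$, our experiments are $N(Dg,\varepsilon^2)$ and $N(g,\varepsilon^2)$. By Carter (2006, section 3.2),
$$\|N(u,\varepsilon^2)-N(v,\varepsilon^2)\|=\Psi(\|u-v\|/\varepsilon),\qquad \Psi(t)=2\Phi(t/2)-1.\tag{2}$$
The function $\Psi$ is concave on $[0,\infty)$, and $\Psi(t)\sim t/\sqrt{2\pi}$ as $t\to0$.

By a *contraction* we mean an affine map $Tu=Su+b$ with $\|S\|\le1$. If $X\sim N(u,\varepsilon^2)$ and $\xi$ is an independent white noise, then
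$$TX+\varepsilon(I-SS^*)^{1/2}\xi\sim N(Tu,\varepsilon^2).\tag{3}$$
Carter's construction with Brownian bridges is a randomization of this form; see also Reiß (2008, section 3.2).

### 1.2 Main results

The two directions are treated together. In the direction $+$, from regression to the continuous process, put $Uf=Df$ and $Vf=f$. In the direction $-$, put $Uf=f$ and $Vf=Df$.

The constants are defined on the unit grid, whose nodes are $(\mathbb Z+\frac12)^d$. Let $\mathcal A=\{0\}$ if $\alpha<2$. If $\alpha=2$, let $\mathcal A$ be the set of symmetric $d\times d$ matrices of operator norm at most one. Put $q_A(x)=x^TAx/2$ and
$$\mathcal H_N(A)=\{f\in C^1(\mathbb R^d): f\text{ has period $N$ in each variable},\ [f+q_A]\le1\}.$$
Using root mean squares over one period as norms, define
$$\rho_\pm=\sup_{N\in\mathbb N,\ A\in\mathcal A}\ \inf_{T\text{ contraction}}\ \sup_{f\in\mathcal H_N(A)}\|Vf-TUf\|.\tag{4}$$
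These numbers depend only on $\alpha$ and $d$. Finally let
$$r_n=Mh^\alpha/\varepsilon=M\sigma^{-1}n^{1/2-\alpha/d}.$$

**Theorem 1.** *Fix $M,\sigma>0$, and let $1<\alpha\le2$ and $\alpha\ge d/2$. For the parameter set $\mathcal L(\alpha,M)$, as $m\to\infty$,*
$$\delta(\bar{\mathcal Q}_n,\mathcal Q_n)=(1+o(1))\,\Psi(\rho_+r_n),\qquad \delta(\mathcal Q_n,\bar{\mathcal Q}_n)=(1+o(1))\,\Psi(\rho_-r_n).$$

**Proposition 1.** *Let $1<\alpha\le2$ and $c_\alpha=\{8(\alpha+1)(2\alpha+1)\}^{-1/2}$. Then*
$$d^{(\alpha-1)/2}c_\alpha\le\rho_+\le d\,c_\alpha,\qquad \frac{(d/4)^{\alpha/2}}{4\alpha}\le\rho_-\le\frac{(d/3)^{\alpha/2}}{4\alpha}.$$
*If $d=\alpha=2$, then $1/\sqrt{60}\le\rho_+\le\sqrt2/\pi^2$.*

On the square, (1) is therefore replaced by
$$\delta(\bar{\mathcal Q}_n,\mathcal Q_n)\sim\frac{\rho_+M}{\sigma\sqrt{2\pi}}\,n^{(1-\alpha)/2},\qquad \rho_+<0.29 .$$
The edges contribute nothing at this order, and no randomization achieves a smaller constant. For $d=\alpha=2$, the limit of $\sqrt n\,\sigma\Delta/M$ exists and lies between $0.0515$ and $0.0572$. For $d=1$ the proposition gives $\rho_-\le\rho_+=c_\alpha$, so that
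$$\Delta\sim\frac{M\,n^{1/2-\alpha}}{4\sigma\sqrt{\pi(\alpha+1)(2\alpha+1)}}.$$

Theorem 1 also covers three dimensions without the boundary condition of Carter (2006, section 4.4). At the critical smoothness $\alpha=d/2$ in dimensions three and four, it gives the limits of the deficiencies. The critical cases in lower dimensions belong to the following simpler result, which we prove first.

**Theorem 2.** *Fix $M,\sigma>0$ and let $d/2\le\alpha\le1$. Take as parameter set the functions with $|g|\le M$ and $|g(x)-g(y)|\le M|x-y|^\alpha$. Then*
$$\Delta(\bar{\mathcal Q}_n,\mathcal Q_n)=(1+o(1))\,\Psi(\rho_0r_n),\qquad \rho_0^2=\int_{[-1/2,1/2]^d}|x|^{2\alpha}dx.$$
*In particular, for $d=2$ and $\alpha=1$ the distance converges to $2\Phi\big(M/(2\sqrt6\,\sigma)\big)-1$.*

Section 2 proves Theorem 2. Section 3 proves Theorem 1 from $L_2$ bounds that are established, together with Proposition 1, in section 4. Dividing the observations by $M$, we assume from now on that $M=1$. We write $\mathcal L=\mathcal L(\alpha,1)$, and $\delta_n$ and $\rho$ for the deficiency and the constant in the direction under consideration. Constants $C$ depend only on $d$ and $\alpha$.

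## 2 Independent blocks

The lower bounds use a prior made of many independent pieces, as in Brown and Zhang (1998). The next lemma shows that when each piece is weak, a general kernel can do no better than a contraction.

**Lemma 1.** *Let the centred random pair $(u,v)$ take the values $(u_j,v_j)$, $j\le J$, in a product of two Euclidean spaces. Suppose that*
$$\kappa^2=\min_{\|S\|\le1}E|v-Su|^2>0,$$
*the minimum being over linear maps. For $\mathbf j\in\{1,\dots,J\}^B$ let*
$$P_{\mathbf j}=\bigotimes_{i=1}^BN(rB^{-1/2}u_{j_i},1),\qquad Q_{\mathbf j}=\bigotimes_{i=1}^BN(rB^{-1/2}v_{j_i},1).$$
*If $B\to\infty$ and $B^{-k}\le r\le k$ for some fixed $k$, then $\delta(\mathcal P,\mathcal Q)\ge(1-o(1))\Psi(\kappa r)$.*

*Proof.* Let $S_0$ attain the minimum, and put $w=v-S_0u$ and $c=E\langle w,S_0u\rangle$. The first-order condition for a minimum over a convex set gives
$$E\langle w,Su\rangle\le c\,\|S\|\quad\text{for every linear }S.\tag{5}$$
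Also $E\langle w,v\rangle=c+\kappa^2$.

Call a sample $x=(x_1,\dots,x_B)$ from either experiment *regular* if
$$\max_i|x_i|\le B^{1/8}\quad\text{and}\quad\Big\|B^{-1}\sum_i x_ix_i^T-I\Big\|\le B^{-1/4}.$$
By Markov's inequality with high moments, the probability of an irregular sample decreases faster than any power of $B$, uniformly in $\mathbf j$. It is therefore $o(r)$.

For regular $x$ and $y$, the Cauchy–Schwarz inequality shows that $B^{-1}\sum y_ix_i^T$ has norm at most $1+B^{-1/4}$. Hence
$$\mu=B^{-1}\sum_iE\big[\langle w,y_i\rangle\langle u,x_i\rangle\big]$$
is bounded, and $\mu\le c+o(1)$ by (5).

Let the prior $\Pi_0$ make the pairs $(u_{j_i},v_{j_i})$ independent copies of $(u,v)$. For fixed regular $x$ and $y$, define the following functions of $\mathbf j$:
$$Z=B^{-1/2}\sum_i\langle w_{j_i},y_i\rangle,\qquad \Lambda=B^{-1/2}\sum_i\langle u_{j_i},x_i\rangle-\frac r{2B}\sum_i|u_{j_i}|^2.$$
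For $0\le t\le1$ let $\Pi_t$ be the probability proportional to $e^{tr\Lambda}\Pi_0$. Then $\Pi_1$ is the posterior given $x$. Each $\Pi_t$ is a product measure, and its $i$th factor has density
$$1+trB^{-1/2}\langle u,x_i\rangle+O\big((1+|x_i|^2)/B\big)$$
with respect to the prior. Uniformly in $t$ and in regular $x,y$, it follows that
$$E_tZ=tr\mu+o(1),\quad \operatorname{Var}_tZ=\kappa^2+o(1),\quad \operatorname{Cov}_t(Z,\Lambda)=\mu+o(1),\quad \operatorname{Var}_t\Lambda=E|u|^2+o(1).$$

The summands of $Z$ and $\Lambda$ are uniformly small. By Lindeberg's theorem, $(Z,\Lambda-E_t\Lambda)$ is asymptotically normal along every sequence on which $t$, $r$ and $\mu$ converge. Its second component is uniformly integrable. Put $z=r(c+\kappa^2/2)$, and let $\phi_\kappa$ be the $N(0,\kappa^2)$ density. Computing the covariance in the normal limit gives, uniformly,
$$\frac{d}{dt}\Pi_t(Z>z)=r\operatorname{Cov}_t(\mathbf 1\{Z>z\},\Lambda)=r\mu\,\phi_\kappa(z-tr\mu)+o(r).$$
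Integrating over $t$,
$$\Pi_1(Z>z)-\Pi_0(Z>z)=\int_0^{r\mu}\phi_\kappa(z-a)\,da+o(r).\tag{6}$$

Consider the gain
$$\Gamma(\mathbf j,y)=\mathbf 1\{y\text{ regular}\}\,\big[\mathbf 1\{Z>z\}-\Pi_0(Z>z)\big].$$
Its values lie in an interval of length $1+o(1)$, because $\Pi_0(Z>z)=1-\Phi(z/\kappa)+o(1)$ uniformly over regular $y$.

Suppose $y$ is produced from $x\sim P_{\mathbf j}$ by a kernel $K$. Then $y$ and $\mathbf j$ are conditionally independent given $x$. By (6), the expected gain is at most
$$\int_0^{rc}\phi_\kappa(z-a)\,da+o(r),$$
uniformly in $K$. If instead $y\sim Q_{\mathbf j}$, apply (6) with $(v,y)$ in place of $(u,x)$ and the same $w$. Now $\mu=E\langle w,v\rangle+o(1)=c+\kappa^2+o(1)$. Comparing the two expected gains,
$$(1+o(1))\max_{\mathbf j}\|P_{\mathbf j}K-Q_{\mathbf j}\|\ge\int_{rc}^{r(c+\kappa^2)}\phi_\kappa(z-a)\,da-o(r)=\Psi(\kappa r)-o(r).$$
Since $\Psi(\kappa r)$ is of order $r$, the lemma follows. ∎

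We apply the lemma as follows. Fix an integer $L$ and a random continuous function $f$ with finitely many values $f_1,\dots,f_J$, all supported in $[0,L]^d$. Let
$$\kappa^2=\inf_{T\text{ contraction}}E\|Vf-TUf\|^2,\tag{7}$$
with root mean squares over $[0,L]^d$ as norms. Place $B=\lfloor m/L\rfloor^d$ cubes of side $L$ side by side in $[0,m]^d$, starting at the origin. Let $F_{\mathbf j}$ equal a translate of $f_{j_i}$ on the $i$th cube, and zero elsewhere.

Suppose that, for a fixed function $g_*$ and a fixed $\theta>0$, all the functions $g_*+\theta h^\alpha F_{\mathbf j}(\cdot/h)$ are parameters when $n$ is large. Then
$$\delta_n\ge(1-o(1))\,\Psi(\theta\kappa r_n).\tag{8}$$
To see this, restrict both experiments to these parameters and subtract the known prior mean. On each cube, the projection onto the span of the possible signals is sufficient. What remains is the situation of Lemma 1 with $r=\theta r_n\{B(Lh)^d\}^{1/2}\sim\theta r_n$.

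*Proof of Theorem 2.* Extending nodal values as constants on the cells is an isometry, and its $L_2$ error is at most $\rho_0h^\alpha$. Averaging over cells is a contraction in the other direction, with no larger error by Jensen's inequality. So $\Delta\le\Psi(\rho_0r_n)$ by (2) and (3).

For the lower bound put $R=2^{1/\alpha}\sqrt d$. Let $G$ be the union of the nodes of the unit grid and the complement of $(R,L-R)^d$. Let $f=\pm\operatorname{dist}(\cdot,G)^\alpha$ with equal probabilities. This function has Hölder constant at most one, and $|f|\le(\sqrt d/2)^\alpha$. The supports of different translates are at least $2R$ apart, so every $F_{\mathbf j}$ also has Hölder constant at most one. Since $Df=0$, in the direction $+$ we have $\kappa=\|f\|$, which tends to $\rho_0$ as $L\to\infty$. Apply (8) with $g_*=0$ and $\theta=1$. ∎

## 3 Nonparametric regression

We now assume the conditions of Theorem 1. In particular $d\le4$, and $r_n$ is bounded and at least a negative power of $n$. By Proposition 1, $0<\rho<\infty$.

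### 3.1 The construction

Section 4 proves two approximation statements, each valid in both directions.

**Lemma 2.** *There are contractions $T_n^0$ with $\sup_{g\in\mathcal L}\|Vg-T^0_nUg\|\le Ch^\alpha$.*

**Lemma 3.** *For each $\eta>0$, every $g_0\in\mathcal L$ has a $C^1$-neighbourhood $\mathcal N$ in $\mathcal L$ such that, for all large $n$, some contraction $T_n$ satisfies*
$$\sup_{g\in\mathcal N}\|Vg-T_nUg\|\le(\rho+\eta)h^\alpha.$$

A small part of the data will select the neighbourhood. This adapts the sample splitting of Nussbaum (1996).

The set $\mathcal L$ is compact in $C^1$, so its $C^1$ and $L_2$ topologies agree. Fix $\eta$ and cover $\mathcal L$ by finitely many open neighbourhoods from Lemma 3. Choose $\tau>0$ so that every $L_2$ ball of radius $4\tau$ in $\mathcal L$ lies in one of them. Fix a finite $\tau$-net of $\mathcal L$, and assign to each net point a neighbourhood containing the ball of radius $4\tau$ around it.

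Fix $0<t<1$. From $X\sim N(Ug,\varepsilon^2)$ and an independent white noise $\xi$, form
$$X_1=X+\varepsilon\sqrt{(1-t)/t}\;\xi,\qquad X_2=X-\varepsilon\sqrt{t/(1-t)}\;\xi.$$
These are independent, with laws $N(Ug,\varepsilon^2/t)$ and $N(Ug,\varepsilon^2/(1-t))$. The randomization has three steps, with (3) used at the appropriate noise level.

1. Transform $X_1$ into $Y_1$ by (3), using $T_n^0$.
2. Let $\hat g$ maximize the likelihood of $X_1$ over the net. Transform $X_2$ into $Y_2$ by (3), using the contraction of the neighbourhood assigned to $\hat g$.
3. Return $Y=tY_1+(1-t)Y_2$.

### 3.2 A total-variation distance bound

Uniformly on $\mathcal L$, $\|Ug-U\tilde g\|$ converges to the $L_2$ distance between $g$ and $\tilde g$. Compare a net point at distance at least $4\tau$ from $g$ with one at distance at most $\tau$. Their log-likelihood ratio is normal, with mean below a negative multiple of $n$ and variance $O(n)$. Thus $g$ belongs to the selected neighbourhood except with probability $O(e^{-cn})$, where $c>0$ does not depend on $g$.

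When the selection is correct, the conditional law of $Y_2$ given $(X_1,Y_1)$ is within $\Psi((\rho+\eta)r_n)$ of $N(Vg,\varepsilon^2/(1-t))$. The law of $Y_1$ is within $\Psi(C\sqrt t\,r_n)$ of $N(Vg,\varepsilon^2/t)$. Step 3 maps the product of these two normal laws to $N(Vg,\varepsilon^2)$. Therefore
$$\delta_n\le\Psi((\rho+\eta)r_n)+\Psi(C\sqrt t\,r_n)+O(e^{-cn}).$$
Divide by $\Psi(\rho r_n)$, which is of order $r_n$, and use concavity in the first term. Letting $n\to\infty$ and then $t,\eta\to0$ gives
$$\limsup_n\ \delta_n/\Psi(\rho r_n)\le1.$$

### 3.3 The matching lower bound

We need a rule for cutting off functions. On a convex set let $\chi$ be smooth with $0\le\chi\le1$, and put
$$\gamma(\chi,w)=2\|\chi'\|_\infty\|w'\|_\infty+\|\chi''\|_\infty\|w\|_\infty.$$
The increment $(\chi w)'(x)-(\chi w)'(y)$ differs from $\chi(x)\{w'(x)-w'(y)\}$ by at most $\gamma(\chi,w)|x-y|$. Also $[q_A]\le1$ for $A\in\mathcal A$. So if $[w+q_A]\le\lambda$ with $\lambda\ge1$, then
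$$|(\chi w+q_A)'(x)-(\chi w+q_A)'(y)|\le\lambda|x-y|^\beta+\gamma(\chi,w)|x-y|.\tag{9}$$

Fix $0<\kappa_0<\rho$, and choose $N$ and $A$ for which the infimum in (4) exceeds $\kappa_0$. For $f\in\mathcal H_N(A)$, consider the set of contractions with $\|Vf-TUf\|\le\kappa_0$. Give linear parts the weak operator topology and offsets the weak topology. These sets are closed, the one for $f=0$ is compact, and their intersection is empty. Hence there are $f_1,\dots,f_J\in\mathcal H_N(A)$ with
$$\max_j\|Vf_j-TUf_j\|^2>\kappa_0^2\quad\text{for every contraction }T.$$
Each loss is convex in $T$. Separation of convex sets in $\mathbb R^J$ therefore gives probabilities $\pi_j$ with
$$\inf_T\sum_j\pi_j\|Vf_j-TUf_j\|^2\ge\kappa_0^2.\tag{10}$$

Let $L$ be a large multiple of $N$. Take a smooth $\chi_L$ with values in $[0,1]$ that equals one on $[2\sqrt L,L-2\sqrt L]^d$, vanishes outside $[\sqrt L,L-\sqrt L]^d$, and has first and second derivatives $O(L^{-1/2})$. We use the functions $\chi_Lf_j$, with probabilities $\pi_j$, as the blocks of section 2.

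The infimum (7) is a continuous function of the Gram matrices of the two centred families of vectors. Indeed, each family may be replaced by the columns of the square root of its Gram matrix, and the minimum is then over a compact set of $J\times J$ matrices. As $L\to\infty$, these Gram matrices converge to those in (10). Hence the value $\kappa_L$ given by (7) satisfies $\liminf\kappa_L\ge\kappa_0$.

Next, $[F_{\mathbf j}+q_A]\le1+o(1)$ as $L\to\infty$, uniformly in $m$ and $\mathbf j$. For pairs $x,y$ within a fixed distance $R$, at most one block is involved and (9) applies. If $\alpha=2$, this local bound implies the global one. If $\alpha<2$, then $A=0$, and the remaining pairs are handled by choosing $R^\beta\ge2\sup|F_{\mathbf j}'|$. The last supremum is bounded independently of $L$.

Fix $\theta<1$ and then a large $L$. Let $x_*$ be the centre of the unit cube, and put
$$g_{\mathbf j}(x)=\theta q_A(x-x_*)+\theta h^\alpha F_{\mathbf j}(x/h).$$
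Then $[g_{\mathbf j}]\le1$. Since $|x-x_*|\le\sqrt d/2\le1$, both $|g_{\mathbf j}|$ and $|g'_{\mathbf j}|$ are at most $\theta+O(h^\beta)$. So $g_{\mathbf j}\in\mathcal L$ for large $n$. By (8) and the concavity of $\Psi$,
$$\liminf_n\ \delta_n/\Psi(\rho r_n)\ge\min(1,\theta\kappa_L/\rho).$$
Letting $L\to\infty$, $\theta\to1$ and $\kappa_0\to\rho$ completes the proof of Theorem 1.

## 4 Bounding the $L_2$ distances

### 4.1 One dimension

Near an edge, holding the interpolant constant loses accuracy, while extrapolating linearly increases the norm. We extrapolate and then restore the contraction property with a correction built from second differences.

Work on $[0,\infty)$ with nodes $k-\frac12$, $k\ge1$. For a finitely supported sequence $y$, let $s$ be the polygon through the points $(k-\frac12,y_k)$, with its first segment prolonged to $0$. Its slopes are $a_k=y_{k+1}-y_k$. Integration over the segments gives
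$$\|s'\|^2=\tfrac32a_1^2+\sum_{k\ge2}a_k^2,\qquad \|s\|^2=\sum_k y_k^2-\tfrac16\|s'\|^2-\tfrac14a_1s(0).\tag{11}$$
Let $\psi_k$ be the uniform probability density on $[0,k/4]$, and define
$$Ry=s-\tfrac18\omega,\qquad \omega=\sum_{k\ge1}(a_{k+1}-a_k)\psi_k.$$

We show that $R$ is a contraction. Put $\bar s(x)=\int_0^1s(tx)\,dt$, so that $\langle s,\psi_k\rangle=\bar s(k/4)$. Summation by parts gives
$$\langle s,\omega\rangle=-a_1s(0)-\sum_{k\ge1}a_k\Big\{\bar s\big(\tfrac k4\big)-\bar s\big(\tfrac{k-1}4\big)\Big\}.$$
By Minkowski's inequality, $\|\bar s'\|\le\|s'\|\int_0^1t^{1/2}dt=\frac23\|s'\|$. The last sum is therefore at most $\|s'\|\cdot\frac12\|\bar s'\|\le\frac13\|s'\|^2$ in absolute value.

We can also write
$$\omega=-a_1\psi_1-\sum_{k\ge2}a_k(\psi_k-\psi_{k-1}).$$
The differences $\psi_k-\psi_{k-1}$ are mutually orthogonal with squared norms $4/\{k(k-1)\}\le2$, and $\|\psi_1\|=2$. Hence
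$$\|\omega\|^2\le\Big\{2|a_1|+\Big(2\sum_{k\ge2}a_k^2\Big)^{1/2}\Big\}^2\le\tfrac{14}3\|s'\|^2.$$
In $\|Ry\|^2=\|s\|^2-\frac14\langle s,\omega\rangle+\frac1{64}\|\omega\|^2$, the terms in $a_1s(0)$ cancel by (11). This leaves
$$\|Ry\|^2\le\sum_k y_k^2+\Big(-\frac16+\frac1{12}+\frac7{96}\Big)\|s'\|^2\le\sum_k y_k^2 .$$

The correction is small on smooth data. On $((j-1)/4,j/4)$ we have $\omega=4\sum_{k\ge j}(a_{k+1}-a_k)/k$, so the dual form of Hardy's inequality gives
$$\|\omega\|^2\le16\sum_k(a_{k+1}-a_k)^2.$$
Let $y=Dw$, where $w$ has bounded support but need not vanish at $0$. Both $|w-s|$ and the second differences are at most $C[w]$, and both vanish at distances greater than 2 from the support. Writing $\Omega^t$ for the $t$-neighbourhood of a set $\Omega$ and $|\Omega|$ for its volume,
$$\|w-RDw\|^2\le C[w]^2\,|(\operatorname{supp}w)^3|.\tag{12}$$

### 4.2 Several dimensions

The tensor power $R^{\otimes d}$ is a contraction on the orthant. With subscripts indicating the coordinate acted on,
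$$w-R^{\otimes d}Dw=\sum_{i=1}^d(RD)_1\cdots(RD)_{i-1}\{I-(RD)_i\}w.\tag{13}$$
In the $i$th term, discard the contractions $R_1,\dots,R_{i-1}$ and apply (12) on each line in direction $i$. After rescaling to mesh $h$, we have a contraction $T$ with
$$\|Vw-TUw\|^2\le Ch^{2\alpha}[w]^2\,|(\operatorname{supp}w)^{Ch}|\tag{14}$$
in the direction $+$. In the direction $-$, cell averaging satisfies (14), because the average of an affine function over a cell is its value at the node.

Suppose a function on the cube vanishes near all faces that do not contain a given corner. It extends by zero to the orthant at that corner without any increase of its seminorm. So (14) applies to such functions too.

Local contractions are joined by a quadratic partition of unity, a device familiar from the IMS localization formula (Cycon et al., 1987). Let $\zeta_i$ be smooth windows on the cube with $\sum\zeta_i^2=1$, and let $T_i$ be contractions. The map $y\mapsto(\zeta_iy)_i$ is an isometry, both for functions and for nodal values. Hence $Ty=\sum\zeta_iT_i(\zeta_iy)$ is a contraction, and
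$$\|Vg-TUg\|^2\le\sum_i\|V(\zeta_ig)-T_iU(\zeta_ig)\|^2.\tag{15}$$

Fix nonnegative windows $\nu_1,\dots,\nu_{2^d}$ with $\sum\nu_k^2=1$, one for each corner, each vanishing near the faces that do not contain its corner. For $g\in\mathcal L$ we have $[\nu_kg]\le C$ by (9). Now (14) and (15) prove Lemma 2.

### 4.3 The sharp local bound

We prove Lemma 3. Fix $g_0$ and $0<\eta<1$. Choose a smooth function $\vartheta$ with values in $[0,\pi/2]$, supported in the open unit cube and equal to $\pi/2$ on a subcube of volume $1-\eta$.

Suppose that $I_1,I_2,\dots$ are finitely many disjoint closed cubes in $(0,1)^d$, of total volume at least $1-\eta$. Let $\vartheta_i$ be the rescaled copy of $\vartheta$ on $I_i$, and put
$$\zeta_i=\sin\vartheta_i\quad(i\ge1),\qquad \zeta_0=\cos\sum_i\vartheta_i.$$
Then $\sum_{i\ge0}\zeta_i^2=1$ and $|\operatorname{supp}\zeta_0|\le2\eta$. We will choose the cubes, functions $p_i$ and matrices $A_i\in\mathcal A$ so that, for all $g\in\mathcal L$ close to $g_0$ in $C^1$,
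$$[\zeta_i(g-p_i)+q_{A_i}]\le1+\eta\quad\text{on }I_i.\tag{16}$$

*The case $\alpha=2$.* By Rademacher's theorem, $g_0'$ is differentiable at almost every point, with derivative $A\in\mathcal A$. Let $p$ be the quadratic Taylor polynomial at such a point. On the cube of side $\ell$ centred there, $g_0-p=o(\ell^2)$ and $g_0'-p'=o(\ell)$. The first and second derivatives of the window $\zeta$ on this cube are $O(\ell^{-1})$ and $O(\ell^{-2})$. So $\gamma(\zeta,g_0-p)<\eta$ for all small $\ell$.

Vitali's covering theorem supplies finitely many disjoint cubes of this kind with total volume at least $1-\eta$. The strict inequalities persist for $g$ near $g_0$. Since $g-p_i+q_{A_i}$ differs from $g$ by an affine function, (9) gives (16).

*The case $\alpha<2$.* One cube $I_1$ suffices, with $A_1=0$. We average smoothings of $g_0$ over many scales, an idea used in the study of little Hölder spaces (see Kalton, 2004). Let $g_\tau$ be a standard mollification of $g_0$ with radius $\tau$. On $I_1$, for small $\tau$,
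$$|g_0'-g_\tau'|\le\tau^\beta,\qquad \|g_\tau''\|_\infty\le C\tau^{\beta-1}.$$
Consider an increment of $(g_0-g_\tau)'$ over a distance $t$. If $\tau\ge t$, it is at most $t^\beta\{1+C(t/\tau)^{1-\beta}\}$. If $\tau<t$, it is at most $2t^\beta(\tau/t)^\beta$. Let $p_1$ be the average of $g_\tau$ over $\tau=2^{-j}\tau_0$, $j=1,\dots,J$. Summing two geometric series,
$$[g_0-p_1]\le1+C/J.$$
Choose $J$ with $C/J<\eta/3$. By then taking $\tau_0$ small, we can make $g_0-p_1$ as small as we wish in $C^1(I_1)$.

For $g\in\mathcal L$, an increment of $(g-p_1)'$ over a distance $t$ is at most
$$\min\Big\{t^\beta+\|p_1''\|_\infty t,\ \ (1+\eta/3)t^\beta+2\|g'-g_0'\|_\infty\Big\}.$$
Use the first bound for small $t$ and the second for the remaining $t$. This gives $[g-p_1]\le1+\eta/2$ for $g$ near $g_0$. As $g-p_1$ is small in $C^1$, (9) again gives (16).

*The contractions.* Enclose $I_i$ in a cube made of grid cells, whose side $N_ih$ exceeds that of $I_i$ by at most $2h$. For large $n$ this cube lies in $[0,1]^d$. Extend $\zeta_i(g-p_i)$ by zero to it and then periodically, and call the result $w_i$.

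The bound (16) holds for $w_i+q_{A_i}$ on all of $\mathbb R^d$. For $\alpha=2$ this is because the condition is local. For $\alpha<2$, different copies of the support are separated by a distance $t_0>0$ that depends only on the window, and in the choices above we can also require $2\|w_1'\|_\infty\le t_0^\beta$. Consequently
$$\frac{w_i(h\,\cdot)}{(1+\eta)h^\alpha}\in\mathcal H_{N_i}\Big(\frac{A_i}{1+\eta}\Big).$$
Apply the definition (4), and absorb the known function $\zeta_ip_i$ into the offset. We obtain a contraction $T_i$, not depending on $g$, with
$$\|V(\zeta_ig)-T_iU(\zeta_ig)\|^2\le(1+\eta)^2(\rho+\eta)^2h^{2\alpha}(N_ih)^d.$$

Finally split $\zeta_0$ into the windows $\zeta_0\nu_k$. For $g$ near $g_0$, (9) gives $[\zeta_0\nu_k(g-g_0)]\le3$. Apply (14) to this function, absorbing $\zeta_0\nu_kg_0$ into the offset. The squared error is at most $Ch^{2\alpha}(\eta+o(1))$. Since $\sum_i(N_ih)^d\le1+o(1)$, (15) yields
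$$\|Vg-TUg\|^2\le h^{2\alpha}\big\{(1+\eta)^2(\rho+\eta)^2+C\eta+o(1)\big\},$$
uniformly on a neighbourhood of $g_0$ that does not depend on $n$. As $\eta$ is arbitrary, Lemma 3 follows.

### 4.4 The constants

This section proves Proposition 1 and does not depend on Theorem 1. The one-dimensional extremal function and the rearrangement method are classical; see Korneichuk (1991).

Let $e_*(x)=(1-|1-2x|^\alpha)/(4\alpha)$ on $[0,1]$, extended by $e_*(x+1)=-e_*(x)$. It has mean zero and root mean square $c_\alpha$. Moreover
$$|e_*'(x)|=\tfrac12\{2\operatorname{dist}(x,\mathbb Z+\tfrac12)\}^\beta,$$
and the concavity of $t^\beta$ gives $[e_*]\le1$. Since $\sum|t_i|^{2\beta}\le d^{1-\beta}|t|^{2\beta}$, the function
$$f_*(x)=d^{(\beta-1)/2}\sum_ie_*(x_i-\tfrac12)$$
belongs to $\mathcal H_2(0)$.

*Lower bounds.* The functions $\pm f_*$ vanish at the nodes, so $\rho_+\ge\|f_*\|=d^{\beta/2}c_\alpha$.

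For $\rho_-$ take $N=1$ and $A=0$. The class contains all constants, so the error is finite only if the linear part of $T$ maps $1$ to $1$. A functional of norm at most one with this property is the mean. The functions $\pm2^{-\alpha}f_*(2x)$ belong to $\mathcal H_1(0)$, have mean zero, and equal $\pm(d/4)^{\alpha/2}/(4\alpha)$ at the node. This proves the lower bound for $\rho_-$.

*Upper bound for $\rho_-$.* If $[G]\le1$, then
$$\tfrac12|G(a+x)+G(a-x)-2G(a)|\le\frac{|2x|^\alpha}{4\alpha}.$$
Average over $x\in[-\frac12,\frac12]^d$, where the mean of $|2x|^2$ is $d/3$. By Jensen's inequality, cell averaging has error at most $(d/3)^{\alpha/2}/(4\alpha)$ for $G=f+q_A$. The error on $q_A$ is a known constant and goes into the offset.

*Upper bound for $\rho_+$.* Let $e$ vanish at both ends of $[0,1]$, with $[e]\le1$. Put $\mu(\lambda)=|\{|e|>\lambda\}|$. By Sard's theorem, for almost every $\lambda\in(0,\max|e|)$ this set is a finite union of intervals, and $-\mu'(\lambda)$ is the sum of $1/|e'|$ over their endpoints.

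At the ends $a,b$ of any one of these intervals $e'$ has opposite signs, so $|e'(a)|+|e'(b)|\le\mu^\beta$. Thus $-\mu'\ge4\mu^{-\beta}$. As $\mu$ is decreasing, $\mu(\lambda)^\alpha\le(1-4\alpha\lambda)_+$. Equality holds for $e_*$, and therefore $\|e\|\le c_\alpha$.

Linear interpolation is a contraction on periodic data, by the computation in (11) without the edge terms. Apply multilinear interpolation to $f+q_A$ and telescope as in (13). Each of the $d$ terms has norm at most $c_\alpha$. The error on $q_A$ is known and periodic, so it goes into the offset. Hence $\rho_+\le dc_\alpha$.

*The case $d=\alpha=2$.* Here we use periodic thin-plate spline interpolation (compare Duchon, 1977). The inequality needed expresses the lowest frequency of a plate pinned on a square lattice, a problem studied by Mace (1996). We include a proof.

Shift the nodes to $\mathbb Z^2$ and write $f=\sum_\xi\hat f(\xi)e^{i\pi\xi\cdot x}$, with $\xi\in(2/N)\mathbb Z^2$. Since $f''$ has mean zero, its mean squared Frobenius norm is at most that of $f''+A$. Hence
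$$\pi^4\sum_\xi|\xi|^4|\hat f(\xi)|^2\le2,\tag{17}$$
and the Fourier series converges absolutely.

Fix $\xi\in(-1,1]^2$, and for $k\in\mathbb Z^2$ put $f_k=\hat f(\xi+2k)$ and $a_k=|\xi+2k|^4$. The discrete Fourier coefficient of $Df$ at $\xi$ is $S=\sum_kf_k$. Let $T$ assign the coefficient $t_kS$ to the frequency $\xi+2k$, where the $t_k$ are proportional to $1/a_k$ and sum to one. For $\xi=0$ take $t_0=1$ and the other weights zero. Since $\sum t_k^2\le1$, $T$ is a contraction.

The residuals $v_k=f_k-t_kS$ sum to zero, and $a_kt_k$ does not depend on $k$. Hence $\sum a_k|v_k|^2\le\sum a_k|f_k|^2$. By (17), it remains to show that $\sum(a_k-1)|v_k|^2\ge0$. This is clear if $|\xi|\ge1$. If $r=|\xi|<1$, apply the Cauchy–Schwarz inequality to $v_0=-\sum_{k\ne0}v_k$. It then suffices to prove
$$\sum_{k\ne0}\frac1{a_k-1}\le\frac1{1-r^4}.\tag{18}$$

By symmetry assume $0\le\xi_2\le\xi_1$. The term $k=(-1,0)$ is at most $\{(2-r)^4-1\}^{-1}$, and with $u=1-r$,
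$$\frac1{1-r^4}-\frac1{(2-r)^4-1}=\frac{12+2u^2}{16-4u^2+4u^4-u^6}\ge\frac34.$$
The other terms fall into three groups.

- For $k=(0,-1),(0,1),(1,0)$, the values of $|\xi+2k|^2$ are at least $2.5,\,4,\,4$ if $\xi_2\le\frac12$, and at least $5-2\sqrt2,\,6.5,\,6.5$ otherwise. These terms add up to less than $1/3$.
- For $k=(-1,-1),(-1,1),(1,-1),(1,1)$, the values are at least $(2\sqrt2-1)^2,\,5,\,8,\,8$. These terms add up to less than $0.18$.
- For $|k|\ge2$ we have $a_k-1\ge(2|k|-1)^4-1\ge5|k|^4$. The classical lattice sum $\sum_{k\ne0}|k|^{-4}$ equals $2\pi^2/3$ times Catalan's constant, and so is below $6.03$. The points with $|k|<2$ account for $5$ of this. These terms therefore add up to less than $0.21$.

The three groups total less than $3/4$. This proves (18), and with it $\rho_+\le\sqrt2/\pi^2$. ∎

### 4.5 Remaining cases

For $d\ge2$ the constants in Theorem 1 are characterized by (4) and bounded by Proposition 1, but we have not evaluated them in closed form. We expect that $\rho_+=1/\sqrt{60}$ when $d=\alpha=2$, and have not proved it. The edge correction of section 4.1 reproduces polynomials of degree one only, and we make no claim for $\alpha>2$.

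## References

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

Carter, A. V. (2006). A continuous Gaussian approximation to a nonparametric regression in two dimensions. *Bernoulli* **12** 143–156.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators.* Springer, Berlin.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, 85–100. Springer, Berlin.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

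Kalton, N. J. (2004). Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.* **55** 171–217.

Korneichuk, N. (1991). *Exact Constants in Approximation Theory.* Cambridge University Press.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

Kroll, M. (2025). Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656.

Mace, B. R. (1996). The vibration of plates on two-dimensionally periodic point supports. *J. Sound Vib.* **192** 629–643.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

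Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

Rohde, A. (2004). On the asymptotic equivalence and rate of convergence of nonparametric regression and Gaussian white noise. *Statistics & Decisions* **22** 235–243.
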